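# The Exact Threshold for Random Sections of Symmetric Convex Bodies with One Bounded Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le k\le m<N$, and let $K\subset\mathbb R^N$ be a symmetric convex body with a $k$-codimensional section of diameter at most $2a$. We give an explicit bound, with no unspecified constants, for the probability that a Haar distributed $m$-codimensional section of $K$ has large diameter. The tail starts at $2aR_*$, where
$$R_*=\frac{\sqrt{(m+1)(N-k)}+\sqrt{k(N-m-1)}}{m+1-k}.$$
For $m\le N-2$, both this threshold and the rate function are exact. In all dimensions and at every value of the diameter, a round cylinder is the worst case, up to a polylogarithmic factor in the probability. For $m\ge(1+\delta)k$ and arbitrary $N$, the bound $2a(1+\delta)R_*$ holds with high probability for kernels of matrices with independent standardized subgaussian entries. For images of such matrices we obtain a dimension-free bound when $m\ge k+\delta N$.

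## 0 Introduction

A recurring problem in the asymptotic theory of convex bodies is to compare the best section of a body with a typical one. A typical subspace may be drawn from the Haar measure on the Grassmann manifold. It may also be the kernel or the image of a random matrix, for instance one with $\pm1$ entries.

Throughout the paper $1\le k\le m<N$ are integers and $a>0$. We denote by $\mathcal K(k,a)$ the class of origin-symmetric convex bodies $K\subset\mathbb R^N$ such that $\operatorname{diam}(K\cap E_0)\le 2a$ for some $k$-codimensional subspace $E_0$.

If $m/k$ is large enough, then random $m$-codimensional sections of such a body are well bounded. This follows from the work of Litvak and Tomczak-Jaegermann [LT]. It was also proved, by means of Gromov's waist inequality, by Giannopoulos, Milman and Tsolomitis [GMT] and by Vershynin [V1]. Litvak, Pajor and Tomczak-Jaegermann ([LPT], Theorem 2.4) reached every $m>k$. They showed that a Haar distributed $m$-codimensional subspace $E$ satisfies
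$$\operatorname{diam}(K\cap E)\le a\left(C\sqrt{N/m}\right)^{m/(m-k)}\tag{0.1}$$
with probability at least $1-2e^{-m/2}$.

Recently Guédon, Litvak, Tatarko and Vritsiou ([GLTV], Corollary 1.4) obtained a bound of order $a\sqrt{Nm}/(m-k+1)$, multiplied by the norm of the orthogonal projection onto $E_0$ in the space with unit ball $K$. This norm can be arbitrarily large. Estimates up to universal constants in terms of other parameters of $K$ can be found in [GLTV] and [Mo].

Three questions remain. What is the exact bound in (0.1), including the constant and the decay of the probability? Which body is the worst? Can $m/k$ be close to 1 for $\pm1$ matrices as well? The last question was asked in [LPT].

To state our answers, set
$$M=m+1,\qquad d=M-k,\qquad n=N-M,\qquad \beta_j=\arcsin\sqrt{j/N},$$
$$p_\pm=\sin^2(\beta_M\pm\beta_k)=N^{-2}\left(\sqrt{M(N-k)}\pm\sqrt{kn}\right)^2 .$$
Thus $N=k+d+n$ and $R_*=p_-^{-1/2}$. For $0<p\le p_-$ define
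$$Q(t)=N^2(p_--t)(p_+-t)=(d-Nt)^2-4knt,\qquad I(p)=\int_p^{p_-}\frac{\sqrt{Q(t)}}{2t(1-t)}\,dt .$$

The paper is organized as follows. Section 1 contains our main tool, an exponential form of Gordon's escape theorem, and a matching consequence of the waist inequality. The upper estimate is proved in Section 2 and the lower estimate in Section 3. Together, Theorems 2.1 and 3.1 and Corollary 3.2 give the following.

*For every $K\in\mathcal K(k,a)$ and $0<p\le p_-$,*
$$\mathbb P\left\{\operatorname{diam}(K\cap E)\ge 2a/\sqrt p\right\}\le 2e^{-I(p)} .$$
*If $m\le N-2$, then for the cylinder $\mathbb R^k+aB_2^N$ this probability is at least $c\,(1+I(p))^{-6}e^{-I(p)}$. For all $k\le m<N$ and $0<p<1$, the probability for $K$ is at most $C\pi_0\log^6(e/\pi_0)$, where $\pi_0$ is the probability for the cylinder.*

In particular, the diameter exceeds $2a(1+\varepsilon)R_*$ with probability tending to 0 whenever $m-k\to\infty$, however slowly. The case $m=k$ is covered as well.

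For the cylinder, the problem concerns the smallest principal angle between two subspaces. In that linear setting, the edges $p_\pm$, the fluctuations and the large deviations are known asymptotically from work of Wachter [Wa], Johnstone [J] and Forrester [F]. The point here is that the same quantities control every body in $\mathcal K(k,a)$, in every dimension.

Section 4 answers the third question for matrices with independent standardized subgaussian entries. For kernels we obtain the bound $2a(1+\delta)R_*$ when $m\ge(1+\delta)k$, with no restriction on $N$. Corollary 2.5 of [LPT] required $k<cm/\log(N/m)$. For images we obtain a dimension-free bound, without the sharp constant, when $m\ge k+\delta N$. Theorem 3.4 of [LPT] required $m/k$ to exceed a large constant.

We end with notation. The Euclidean norm and ball are $|\cdot|$ and $B_2^N$, and $N(K,L)$ is the covering number. By $g$ we denote a standard Gaussian vector in $\mathbb R^N$, by $\gamma$ a standard Gaussian variable, and by $\chi_j$ the length of a standard Gaussian vector in $\mathbb R^j$. Different variables of these kinds are independent. For a bounded set $T$ we put $h_T(z)=\sup_{x\in T}\langle x,z\rangle$ and $w(T)=\mathbb Eh_T(g)$. The letter $E$ always denotes a Haar distributed $m$-codimensional subspace. In Sections 1–3, the constants $c,C>0$ are absolute.

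## 1 Results on subsets of the sphere

We first recall Gordon's comparison inequality [Go].

**Lemma 1.1** *Let $T\subset S^{N-1}$ be compact and non-empty, and let $G$ be a standard Gaussian $m\times N$ matrix independent of $\gamma$. Then for every real $t$,*
$$\mathbb P\Big\{\min_{x\in T}|Gx|+\gamma\ge t\Big\}\ge\mathbb P\{\chi_m-h_T(g)\ge t\}.$$

Combined with Gaussian concentration, it gives the familiar estimate
$$\mathbb P\Big\{\min_{x\in T}|Gx|\le\sqrt{m-1}-w(T)-t\Big\}\le e^{-t^2/2},\qquad t>0.\tag{1.1}$$
This is too rough for our main theorem. Instead we apply Lemma 1.1 to exponential functions, a device used by Stojnic [St], and cancel the contribution of $\gamma$ by the following identity.

**Lemma 1.2** *The variables $|\chi_{m+1}-\chi_m|$ and $|\gamma|$ have the same distribution.*

**Proof:** The joint density of $(\chi_{m+1},\chi_m)$ is proportional to $x^my^{m-1}e^{-(x^2+y^2)/2}$. Hence the density of $|\chi_{m+1}-\chi_m|$ at $t>0$ is proportional to
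$$e^{-t^2/2}\int_0^\infty\big(y(y+t)\big)^{m-1}e^{-y(y+t)}(2y+t)\,dy=\Gamma(m)\,e^{-t^2/2}.\qquad\square$$

**Theorem 1.3** *For every compact non-empty $T\subset S^{N-1}$ and every $0<\lambda<1$,*
$$\mathbb P\{E\cap T\ne\emptyset\}\le 2(1-\lambda)^{(m+1)/2}\;\mathbb E\exp\big(\lambda h_T(g)^2/2\big).$$

For spherically convex sets, inequalities of this kind follow from the conic Crofton and Steiner formulas (see [MT]). The sets we need are not convex.

**Proof:** Take $E=\ker G$ and denote the probability by $q$. For $s\ge0$, Lemma 1.1 gives
$$q\,e^{s^2/2}\le\mathbb E\exp\Big(-s\big(\min_T|Gx|+\gamma\big)\Big)\le\mathbb Ee^{-s\chi_m}\,\mathbb Ee^{sh_T(g)} .$$
By Lemma 1.2 and the inequality $e^{s\chi_m}\ge e^{-s\chi_m}$,
$$e^{s^2/2}=\mathbb E\cosh\big(s(\chi_{m+1}-\chi_m)\big)\ge\mathbb Ee^{-s\chi_m}\,\mathbb E\cosh(s\chi_{m+1}).$$
Therefore $q\,\mathbb E\cosh(s\chi_{m+1})\le2\,\mathbb E\cosh(sh_T(g))$, and by evenness this holds for all real $s$. Averaging over $s\sim N(0,\lambda)$ turns $\cosh(st)$ into $e^{\lambda t^2/2}$. It remains to use $\mathbb Ee^{\lambda\chi_{m+1}^2/2}=(1-\lambda)^{-(m+1)/2}$. $\square$

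Next we recall the waist inequality of Gromov [Gr], in the form for odd maps given by Akopyan and Karasev ([AK], Theorem 4.1).

**Lemma 1.4** *Let $f:S^{N-1}\to\mathbb R^k$ be odd and continuous, with $k<N$. For every $t>0$, the geodesic $t$-neighbourhood of $f^{-1}(0)$ has measure at least that of the $t$-neighbourhood of a great subsphere $S^{N-k-1}$.*

For $K\in\mathcal K(k,a)$ and $0<p<1$ we set
$$T_p=(\sqrt p/a)K\cap S^{N-1},\qquad \pi_K(p)=\mathbb P\{E\cap T_p\ne\emptyset\}=\mathbb P\{\operatorname{diam}(K\cap E)\ge2a/\sqrt p\}.$$
In upper estimates we may, and do, assume that $T_p\neq\emptyset$.

**Proposition 1.5** *Let $K\in\mathcal K(k,a)$ and $0<v\le u<1$, and define $\lambda$ by $1/\lambda=(1-p)/u+p/v$. Then $\lambda h_{T_p}(g)^2$ is stochastically dominated by $u\chi_k^2+v\chi_{N-k}^2$. In particular, for $p\le1-k/N$,*
$$w(T_p)\le\sqrt{k(1-p)}+\sqrt{(N-k)p}=\sqrt N\sin\big(\beta_k+\arcsin\sqrt p\big).\tag{1.2}$$

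**Proof:** Let $P$ be the orthogonal projection onto $E_0^\perp$, and put
$$f(z)=\int_K(\langle x,z\rangle-a)_+\,Px\;dx,\qquad z\in S^{N-1}.$$
This map is odd and continuous. Suppose that $h_K(z)>a$. The barycenter $\bar x\in K$ of the weight $(\langle x,z\rangle-a)_+$ satisfies $\langle\bar x,z\rangle>a$. Hence $\bar x\notin E_0$, and $f(z)\ne0$. Thus $h_K\le a$ on $Z=f^{-1}(0)$, so that
$$\langle x,z\rangle^2\le p\qquad\text{for all }x\in T_p,\ z\in Z.\tag{1.3}$$

Let $\theta\in[0,\pi/2]$ be the geodesic distance from $g/|g|$ to $Z$. Write $g=|g|(z\cos\theta+z'\sin\theta)$, where $z\in Z$ and $z'\perp z$ is a unit vector. For $x\in T_p$, (1.3) and $v\le u$ give $\langle x,z\rangle^2/v+\langle x,z'\rangle^2/u\le1/\lambda$. By the Cauchy–Schwarz inequality,
$$\lambda h_{T_p}(g)^2\le|g|^2(u\sin^2\theta+v\cos^2\theta).$$
The right side is non-decreasing in $\theta$, and $\theta$ is independent of $|g|$. By Lemma 1.4 it is stochastically dominated by the same expression for $Z=S^{N-k-1}$, which is distributed as $u\chi_k^2+v\chi_{N-k}^2$.

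In particular $w(T_p)^2\le(uk+v(N-k))/\lambda$. Taking $(u,v)$ proportional to $\big(\sqrt{(1-p)/k},\sqrt{p/(N-k)}\big)$ gives (1.2). $\square$

## 2 Diameters of random sections

We can now prove the main theorem.

**Theorem 2.1** *Let $1\le k\le m<N$ and $K\in\mathcal K(k,a)$. For every $0<p\le p_-$,*
$$\mathbb P\left\{\operatorname{diam}(K\cap E)\ge\frac{2a}{\sqrt p}\right\}\le2\exp\left(-\frac N2\int_p^{p_-}\frac{\sqrt{(p_--t)(p_+-t)}}{t(1-t)}\,dt\right)=2e^{-I(p)}.$$

**Proof:** We may assume that $p<p_-$. For $0<x\le y$ put $z=(1-p)x+py$. Apply Theorem 1.3 and Proposition 1.5 with $u=1/(1+x)$, $v=1/(1+y)$ and $\lambda=1/(1+z)$. We get $\pi_K(p)\le2e^{H/2}$, where
$$H=k\log(1+1/x)+(N-k)\log(1+1/y)-M\log(1+1/z).$$

Suppose first that $n\ge1$. Writing $Q=Q(p)$, choose $x$ and $y$ by
$$1+2x=\frac{d-Np}{\sqrt Q},\qquad y=x+\frac n{\sqrt Q}.$$
Since $p<\sqrt{p_-p_+}=d/N$ and $Q<(d-Np)^2$, we have $0<x<y$. Put $\rho=np(1-p)/Q$. Squaring $1+2x$, $1+2y$ and $1+2z$, and using $Q=(d-Np)^2-4knp$, we find
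$$x(1+x)=\frac{k\rho}{1-p},\qquad y(1+y)=\frac{(N-k)\rho}p,\qquad z(1+z)=M\rho.\tag{2.1}$$
Differentiating in $p$ therefore gives
$$H'=\frac{z'-(1-p)x'-py'}\rho=\frac{y-x}\rho=\frac{\sqrt Q}{p(1-p)}.$$
As $p\uparrow p_-$ we have $x,y,z\to\infty$, so $H\to0$. Hence $H=-2I(p)$, as required.

If $n=0$, note that $\pi_K(p)\le 2e^{H/2}$ remains true when $M$ is replaced by any real $M'\in(k,N)$. The computation above does not use integrality, so we may let $M'\uparrow N$. $\square$

For later use, let $n\ge1$ and $p\to0$. By (2.1) we have $x\sim knp/d^2$ and $z\sim Mnp/d^2$, while $y\to n/d$. Thus
$$e^{-2I(p)}\sim\kappa_*^2\,p^d,\qquad\text{where}\quad\kappa_*^2=\frac{(k+d)^{k+d}(n+d)^{n+d}}{k^kn^nd^{2d}}.\tag{2.2}$$

**Corollary 2.2** *Under the assumptions of Theorem 2.1, for every $t\ge1$,*
$$\mathbb P\{\operatorname{diam}(K\cap E)\ge2atR_*\}\le2\Big(t^{-1}e^{(1-t^{-2})/2}\Big)^{m-k+1}.$$

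**Proof:** On $[0,p_-]$ we have $\sqrt{Q(s)}\ge d(1-s/p_-)$. Hence
$$I(p)\ge\frac d2\Big(\log\frac{p_-}p-1+\frac p{p_-}\Big).\tag{2.3}$$
Now take $p=p_-/t^2$. $\square$

**Remark.** Take $t=e^{(1+m/d)/2}$ and note that $R_*\le2\sqrt{MN}/d$. Then, with the same probability $1-2e^{-m/2}$ as in (0.1),
$$\operatorname{diam}(K\cap E)\le a\,C^{m/(m-k+1)}\sqrt{N/m}.$$

## 3 Sections of the cylinder

Let $\pi_0(p)$ denote $\pi_K(p)$ for the cylinder $K=\mathbb R^k+aB_2^N$. Intersecting the cylinder with a ball of radius at least $a/\sqrt p$ gives a body in $\mathcal K(k,a)$ with the same set $T_p$. The next theorem therefore shows that Theorem 2.1 is sharp.

**Theorem 3.1** *Let $1\le k\le m\le N-2$. For every $0<p\le p_-$,*
$$\pi_0(p)\ge c\,(1+I(p))^{-6}e^{-I(p)}.$$
*In particular, a random section of the cylinder has diameter at least $2aR_*$ with probability at least $c$.*

**Corollary 3.2** *For all $1\le k\le m<N$, $K\in\mathcal K(k,a)$ and $0<p<1$,*
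$$\pi_K(p)\le C\,\pi_0(p)\log^6\big(e/\pi_0(p)\big).$$

**Proof:** Let $m\le N-2$. If $p\ge p_-$, then $\pi_0(p)\ge c$ and there is nothing to prove. If $p<p_-$, combine Theorems 2.1 and 3.1, and note that $I(p)\le\log(2/\pi_0(p))$ by Theorem 2.1.

If $m=N-1$, then $\pi_K(p)$ is the normalized measure of $T_p$. By (1.3), $T_p$ is at distance at least $\arccos\sqrt p$ from $Z$. Lemma 1.4 gives $\pi_K(p)\le\pi_0(p)$. $\square$

We prove Theorem 3.1 through an expected Euler characteristic. For this method in the study of extreme eigenvalues, see Kuriki and Takemura [KT]. For $1\le j<N$, let
$$f_j(\phi)=\frac2{\mathrm B_j}\sin^{N-j-1}\phi\,\cos^{j-1}\phi,\qquad \mathrm B_j=\frac{\Gamma(j/2)\,\Gamma((N-j)/2)}{\Gamma(N/2)}.$$
This is the density of the distance from a uniform point of $S^{N-1}$ to $S^{j-1}$.

We use two classical facts about a compact domain $T\subset S^{N-1}$ with smooth boundary (see [We] and [Sa], Chapters 17–18). By Weyl's tube formula, there are unique numbers $v_1,\dots,v_N$ such that the $t$-neighbourhood of $T$ has normalized measure $v_N+\sum_{j<N}v_j\int_0^tf_j$ for small $t$. By the Crofton and Gauss–Bonnet formulas, a Haar distributed subspace $E_j$ of codimension $j$, $1\le j<N$, satisfies
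$$u_j:=\tfrac12\,\mathbb E\operatorname{Eu}(T\cap E_j)=v_{j+1}+v_{j+3}+\cdots.\tag{3.1}$$
Here $\operatorname{Eu}$ is the Euler characteristic, and $v_j=0$ for $j>N$. We also set $u_N=0$.

From now on $n\ge1$, $p=\sin^2\alpha$, and $T$ is the set $T_p$ of the cylinder. Thus $T$ is the closed $\alpha$-neighbourhood of $S^{k-1}$. We write $V=v_M$ and $U=u_M$.

**Lemma 3.3** *We have $\pi_0\ge\max(U,V)$, $U\ge0$, and $dU/d\alpha=\mathbb E\chi_M\,\mathbb E\chi_n\,V$. Moreover,*
$$V=\frac{\mathrm B_M}{\mathrm B_k}\cos^{N-2}\alpha\sum_{i\ge0}(-1)^i\binom{k-1}i\binom{n+d-1}{d+i}\tan^{d+2i}\alpha.\tag{3.2}$$

**Proof:** The set $T\cap E_j$ consists of the unit vectors of $E_j$ on which a certain quadratic form is non-positive. It is either empty or deformation retracts onto a sphere, so its Euler characteristic is 0 or 2. Hence $0\le u_j\le\pi_0$ for $j\ge m$. Also $V=u_m-u_{m+2}\le\pi_0$ by (3.1).

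The $t$-neighbourhood of $T$ has measure $\int_0^{\alpha+t}f_k$. Therefore
$$f_k(\alpha+\phi)=\sum_{j<N}v_jf_j(\phi),\qquad v_N=\int_0^\alpha f_k.\tag{3.3}$$
Putting $z=\cot\phi$, we see that $v_j\mathrm B_k/\mathrm B_j$ is the coefficient of $z^{j-1}$ in
$$(\cos\alpha+z\sin\alpha)^{N-k-1}(z\cos\alpha-\sin\alpha)^{k-1}.$$
This gives (3.2).

Finally, equate the derivatives in $\alpha$ and in $\phi$ of the first identity in (3.3). For $2\le j<N$ we get
$$dv_j/d\alpha=c_{j-1}v_{j-1}-c_{j+1}v_{j+1},$$
where $c_j=\mathbb E\chi_j\,\mathbb E\chi_{N-j}$ for $j<N$ and $c_j=0$ for $j\ge N$. The same formula holds for $j=N$, because $dv_N/d\alpha=f_k(\alpha)=2v_{N-1}/\mathrm B_{N-1}$. The derivative of (3.1) thus telescopes to $du_j/d\alpha=c_jv_j$. $\square$

**Lemma 3.4** *Let $Q_1(t)=Q(t)+2Nt(1-t)$. For $0<p\le p_-$ we have $V>0$ and*
$$p(1-p)\,\frac{dV^2}{dp}\ge\frac{ck}M\exp\left(-2I(p)+\int_0^p\frac{N\,dt}{\sqrt{Q_1(t)}}\right).$$

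**Proof:** Use the variable $s=\log\tan\alpha$, and denote derivatives in $s$ by primes or by $\partial$. Then $p'=2p(1-p)$ and $I'=-\sqrt Q$. Put $\nu=N-2$.

By (3.2), $V=\kappa f\cos^\nu\alpha$, where $\kappa=\binom{n+d-1}d\mathrm B_M/\mathrm B_k$ and $f=\sum_ia_ie^{(d+2i)s}$, with $a_0=1$ and
$$(i+1)(d+i+1)\,a_{i+1}=-(k-1-i)(n-1-i)\,a_i .$$
This recurrence says that $(\partial^2-d^2)f=-e^{2s}\big((\partial-\nu)^2-(n-k)^2\big)f$. Equivalently,
$$f''-2\nu pf'=\big(d^2(1-p)+(n-k)^2p-\nu^2p\big)f.$$
Since $(\log\cos^\nu\alpha)'=-\nu p$, we obtain
$$V''=\big(d^2(1-p)+(n-k)^2p-N(N-2)p(1-p)\big)V=Q_1V .$$

Both $V$ and $V'$ are positive near $s=-\infty$. As $Q_1>0$ on $(0,p_-]$, they remain positive there. Consequently,
$$(\log VV')'=\frac{V'}V+Q_1\frac V{V'}\ge2\sqrt{Q_1}\ge2\sqrt Q+\frac{Q_1-Q}{\sqrt{Q_1}}=-2I'+\frac{Np'}{\sqrt{Q_1}}.\tag{3.4}$$

By (2.2), $VV'e^{2I}\to d\kappa^2/\kappa_*^2$ as $s\to-\infty$. Stirling's formula, $\Gamma(x)\asymp x^{x-1/2}e^{-x}$ for $x\ge1/2$, gives
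$$\kappa=\frac{\Gamma(n+d)}{d\,\Gamma(d)\Gamma(n)}\cdot\frac{\Gamma((k+d)/2)\,\Gamma(n/2)}{\Gamma(k/2)\,\Gamma((n+d)/2)}\ge c\,\kappa_*\sqrt{\frac k{Md}}.$$
Integrating (3.4) completes the proof, since $VV'=p(1-p)\,dV^2/dp$. $\square$

**Proof of Theorem 3.1:** First let $p\le p_-/2$. Drop the last integral in Lemma 3.4 and use $\sqrt Q\le d$. This gives
$$\frac{dV^2}{dp}\ge\frac{ck}{Md}\,\frac{d e^{-2I}}{dp}.$$
Since $M\le2kd$, we get $\pi_0\ge V\ge(c/d)e^{-I}$. By (2.3), $I(p)\ge cd$, which settles this case.

Now let $p_-/2\le p\le p_-$. Put
$$D=\sqrt{k(N-k)Mn}=\tfrac14N^2(p_+-p_-),\qquad\omega=p_-(1-p_-),\qquad\Delta=(\omega^2/D)^{1/3}.$$
We claim that
$$\frac1{32D}\le\omega\le\frac{8D^2}{N^3}.\tag{3.5}$$
Both $Mn$ and $k(N-k)$ are at least $N-1$, so
$$\sqrt\omega\le\tfrac12(\sin2\beta_M+\sin2\beta_k)=\frac{\sqrt{Mn}+\sqrt{k(N-k)}}N\le\frac{2D}{N\sqrt{N-1}}.$$
For the lower bound, we have $p_-\ge d^2/(4M(N-k))$, $M\le2kd$ and $N-k\le2nd$. These give $p_-D\ge d/8$. Moreover,
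$$1-p_-\ge\frac{n(n+d)+k(k+d)}{N^2}\ge\frac{k+n}{2N}\ge\frac1{4d}.$$
This proves (3.5). It follows that $\Delta\le4\omega$ and $N^2\Delta\le4D$.

For $t=p_--h\in[0,p_-]$ we have $t(1-t)\le\omega+h$. Using (3.5) and $N\le2D$, we get
$$Q_1(t)\le N^2h^2+8Dh+16D^2/N^2=N^2(p_+-t)^2 .$$
Since $N^2p_+\ge M(N-k)$, Lemma 3.4 yields
$$t(1-t)\,\frac{dV^2}{dt}\ge\frac{c\,k(N-k)}{N^2(p_+-t)}\,e^{-2I(t)}.\tag{3.6}$$

Let $X=1+(p_--p)/\Delta$ and $\ell=\Delta/(16X)$, so that $\ell\le p_-/4$. On $[p-\ell,p_-]$ we have
$$\omega/4\le t(1-t)\le5X\omega,\qquad N^2(p_+-t)\le8XD,\qquad Q(t)\le8X^2\Delta D.$$
In particular, $I(p-\ell)\le I(p)+C$. Integrating (3.6) from $p-\ell$, we obtain
$$V(t)^2\ge\frac{c\,\ell\,k(N-k)}{X^2D\omega}\,e^{-2I(p)}\qquad\text{for }t\in[p-\ell/2,p].$$
On this interval, Lemma 3.3 gives $dU/dt\ge c\sqrt{Mn/(X\omega)}\,V$. Therefore
$$\pi_0(p)^2\ge U(p)^2\ge\frac{c\,\ell^3D}{X^3\omega^2}\,e^{-2I(p)}\ge cX^{-6}e^{-2I(p)}.$$
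Finally,
$$I(p)\ge\int_0^{(X-1)\Delta}\frac{\sqrt{Dh}}{5X\omega}\,dh=\frac{2(X-1)^{3/2}}{15X}.$$
Hence $X\le C(1+I(p))^2$, and the theorem follows. $\square$

## 4 Matrices with independent entries

Call a random matrix *$b$-subgaussian* if its entries $\xi$ are independent and satisfy $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb Ee^{\xi^2/b^2}\le2$. Matrices of independent random signs are an example. In this section, constants and $o(\cdot)$ terms depend only on $b$ and on the parameter $\delta$ or $\eta$ of the statement.

We use the following standard estimate ([V2], Theorem 4.6.1). If $A$ is $b$-subgaussian with $r$ rows and $F$ is a fixed subspace, then with probability at least $1-2e^{-t^2}$,
$$\big||Ax|-\sqrt r\big|\le C\big(\sqrt{\dim F}+t\big)\qquad\text{for all unit vectors }x\in F.\tag{4.1}$$

**Theorem 4.1** *Let $\delta>0$, $(1+\delta)k\le m<N$ and $K\in\mathcal K(k,a)$. If $A$ is a $b$-subgaussian $m\times N$ matrix, then*
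$$\mathbb P\{\operatorname{diam}(K\cap\ker A)\ge2a(1+\delta)R_*\}\le Ce^{-cm},$$
*where $c,C>0$ depend only on $\delta$ and $b$.*

For $m\le N-2$, the threshold $R_*$ is optimal for every law of $A$. Indeed, averaging Theorem 3.1 over rotations of the cylinder gives a body whose section by $\ker A$ has diameter at least $2aR_*$ with probability bounded below.

We begin with finite sets. The proof of the next proposition follows the scheme of Oymak and Tropp [OT]: the large coordinates are set aside, and Lindeberg's replacement is applied to the others. Let $[z]_L$ denote the vector $z$ with its coordinates clipped to $[-L,L]$, and put $\tau=m^{-1/4}$.

**Proposition 4.2** *Let $0<\eta<1$. There are $L,c,m_0>0$, depending on $\eta$ and $b$, with the following property. Let $m\ge m_0$ and let $A$ be a $b$-subgaussian $m\times N$ matrix. Let $\Lambda\subset S^{N-1}$ be a non-empty set with*
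$$\log|\Lambda|\le m\log^4m,\qquad\big|\{j:\ |x_j|>\tau\text{ for some }x\in\Lambda\}\big|\le m^4.\tag{4.2}$$
*Then, with probability at least $1-e^{-cm}$, every $x\in\Lambda$ satisfies*
$$|[Ax]_L|\ge(1-\eta)\sqrt m-w(\Lambda).$$

**Proof:** For $x\in\Lambda$, the set $S=\{j:|x_j|>\tau\}$ has at most $\sqrt m$ elements. By (4.2) it takes $e^{o(m)}$ values. By a union bound, we may assume that $S$ is the same for all $x\in\Lambda$. Put $\varrho=(1-\eta/2)\sqrt m-w(\Lambda)$; we may assume that $\varrho>\eta\sqrt m/2$. Let $\tilde A$ be obtained from $A$ by replacing the columns outside $S$ with independent standard Gaussian columns.

*Step 1: the matrix $\tilde A$.* Let $0<\theta<1/2$, and fix a set $J$ of $r=\lceil(1-\theta)m\rceil$ rows. Let $H$ be an independent standard Gaussian $r\times|S|$ matrix. Take polar decompositions $A_{J,S}=W_1D_1$ and $H=W_2D_2$, where $W_1,W_2$ are isometries. Choose an orthogonal matrix $O$, depending only on these two blocks, with $OW_1=W_2$.

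Then $G=[H,\,O\tilde A_{J,S^c}]$ is a standard Gaussian matrix, and $\|O\tilde A_J-G\|=\|D_1-D_2\|$. By (4.1) and (1.1),
$$\min_{x\in\Lambda}|\tilde A_Jx|\ge\sqrt{r-1}-w(\Lambda)-\eta\sqrt m/4$$
with probability at least $1-5e^{-c_1m}$, where $c_1$ does not depend on $\theta$. Fix $\theta$ so small that, for large $m$, the right side is at least $\varrho$ and $\binom mr\le e^{c_1m/2}$. With probability $1-o(1)$, the estimate then holds for all $J$.

Let $L=2/\sqrt\theta$. Fix a smooth function $\psi$, constant near $\pm\infty$, with $\min(t^2,1/\theta)\le\psi(t)\le\min(t^2,L^2)$. For an $m\times N$ matrix $B$ put
$$\Psi_x(B)=\sum_{i=1}^m\psi((Bx)_i),\qquad\Phi(B)=\min_{x\in\Lambda}\Psi_x(B).$$
If more than $\theta m$ coordinates of $\tilde Ax$ exceed $\theta^{-1/2}$ in absolute value, then $\Psi_x(\tilde A)\ge m\ge\varrho^2$. Otherwise $\Psi_x(\tilde A)\ge|\tilde A_Jx|^2$ for some $J$. Hence $\mathbb E\Phi(\tilde A)\ge\varrho^2-o(m)$.

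*Step 2: replacement.* Let $\beta=\log^5m$ and $\Phi_\beta=-\beta^{-1}\log\sum_{x\in\Lambda}e^{-\beta\Psi_x}$. By (4.2), $|\Phi-\Phi_\beta|=o(m)$.

Let $q_j(B)$ be the average of $|x_j|^3$ over $\Lambda$, with weights proportional to $e^{-\beta\Psi_x(B)}$. Then $\sum_{j\notin S}q_j\le\tau$. Differentiation and Hölder's inequality give
$$|\partial^3\Phi_\beta/\partial B_{ij}^3|\le C\beta^2q_j(B).$$
If $j\notin S$, changing $B_{ij}$ by $s$ changes $q_j$ by a factor of at most $e^{C\beta\tau|s|}\le e^{|s|}$.

For $t\in[0,1]$, let $B^t$ take each entry from $A$ with probability $t$, and from $\tilde A$ otherwise, independently. The derivative of $\mathbb E\Phi_\beta(B^t)$ is the sum, over all $i$ and $j\notin S$, of the expected effect of switching the entry $(i,j)$ from $\tilde A_{ij}$ to $A_{ij}$.

Expand in this entry around 0. The terms of order at most two cancel. The expected remainder is at most $C\beta^2\,\mathbb Eq_j(B^{t,ij})$, where $B^{t,ij}$ is $B^t$ with this entry set to 0. Since $q_j(B^t)\ge e^{-|B^t_{ij}|}q_j(B^{t,ij})$, independence gives $\mathbb Eq_j(B^{t,ij})\le e\,\mathbb Eq_j(B^t)$. Summing, we obtain
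$$\Big|\frac d{dt}\mathbb E\Phi_\beta(B^t)\Big|\le C\beta^2\tau m=o(m).$$
Thus $\mathbb E\Phi(A)\ge\varrho^2-o(m)$.

*Step 3: concentration.* Changing one row changes $\Phi$ by at most $L^2$. By the bounded differences inequality, $\Phi(A)\ge\varrho^2-\eta^2m/4$ with probability at least $1-e^{-cm}$. Since $|[Ax]_L|^2\ge\Phi(A)$, the result follows. $\square$

**Proof of Theorem 4.1:** We may assume that $m$ is large. Let $p=p_-/(1+\delta)^2$, $\varepsilon=\sqrt p$ and $T=T_p$. Then $\varepsilon\le\sqrt{M/N}$ and $p\le1-k/N$. We must show that $\ker A$ misses $T$.

By convexity of the arcsine, $\arcsin\varepsilon\le(\beta_M-\beta_k)/(1+\delta)$ and $\beta_k\le\beta_M/\sqrt{1+\delta}$. Hence $\beta_k+\arcsin\varepsilon\le\lambda\beta_M$ for some $\lambda=\lambda(\delta)<1$. Since $\sup_{0<t\le\pi/2}\sin(\lambda t)/\sin t<1$, (1.2) gives
$$w(T)\le(1-6\eta)\sqrt m\qquad\text{for some }\eta=\eta(\delta)>0.\tag{4.3}$$
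By (4.1), we may work on the event $\|A\|\le C\sqrt N$.

If $N\le m\log^2m$, take a $(1/N)$-net $\Lambda\subset T$ with $|\Lambda|\le(3N)^N$. Proposition 4.2 gives $|Ax|\ge5\eta\sqrt m-\|A\|/N>0$ for all $x\in T$. From now on, let $N>m\log^2m$.

*Step 1: a decomposition of $T$.* This is a variant of the covering argument of [LPT]. Put $K_1=(\varepsilon/a)K\cap B_2^N$, so that $T\subset K_1$ and $K_1\cap E_0\subset\varepsilon B_2^N$. Lift an Auerbach basis of the quotient by $E_0$ to $K_1$. This gives a projection $\Pi$ with kernel $E_0$ and a $k$-dimensional range $F$, such that $\Pi K_1\subset kK_1$.

By the volumetric estimate in $F$, there is $\Lambda\subset T$ with $|\Lambda|\le(3m^2)^k$ such that $T$ is covered by the sets
$$T^x=\{x'\in T:\ \Pi(x'-x)\in m^{-2}\Pi K_1\},\qquad x\in\Lambda.$$
Put $S_x=(\mathrm{Id}-\Pi)(T^x-x)$. Then $S_x\subset3K_1\cap E_0\subset3\varepsilon B_2^N$, so $0\le w(S_x)\le5\sqrt m$. Every $x'\in T^x$ has the form
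$$x'=x+s+f,\qquad s\in S_x,\quad f\in F,\quad|f|\le1/m,\tag{4.4}$$
and every $s\in S_x$ occurs in this way.

The set $\Lambda$ satisfies (4.2). Only the second condition, for $N>m^4$, needs proof. In that case $|x-\Pi x|\le(k+1)\varepsilon\le\tau/2$ on $T$. Hence $|x_j|>\tau$ forces $|P_Fe_j|\ge\tau/4$, where $P_F$ is the orthogonal projection onto $F$. There are at most $16k/\tau^2$ such indices.

*Step 2: the centers.* Split $\Lambda$ into at most $1+5/\eta$ parts, on each of which $w(S_x)$ varies by at most $\eta\sqrt m$. For each part $\Lambda'$, (4.4) and Gaussian concentration give
$$w(T)\ge w(\Lambda')+\min_{x\in\Lambda'}w(S_x)-3\varepsilon\sqrt{2\log|\Lambda|}-1 .$$
The last two terms are $o(\sqrt m)$. Apply Proposition 4.2 to each part and use (4.3). With probability at least $1-Ce^{-cm}$,
$$|[Ax]_L|\ge w(S_x)+3\eta\sqrt m\qquad\text{for all }x\in\Lambda.\tag{4.5}$$

*Step 3: the sets $S_x$.* Let $Y=\{y\in S^{m-1}:\|y\|_\infty\le L/(\eta\sqrt m)\}$. Fix $y\in Y$ and $x\in\Lambda$. The coordinates of $A^*y$ are independent and uniformly subgaussian, with variance one. By the central limit theorem they converge in law to $\gamma$ as $m\to\infty$, uniformly over $Y$. Since the variances agree, they also converge in the quadratic Wasserstein distance.

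We can therefore write $A^*y=g+\zeta$, where $\zeta$ has independent, uniformly subgaussian coordinates with $\mathbb E\zeta_j^2=o(1)$. By Bernstein's inequality and Gaussian concentration, with probability at least $1-Ce^{-cN}$,
$$|\zeta|\le\eta\sqrt N/10\qquad\text{and}\qquad h_{S_x}(g)\le w(S_x)+\eta\sqrt m/2 .$$
On this event $h_{S_x}(A^*y)\le w(S_x)+\eta\sqrt m$.

Since $N>m\log^2m$, we may take a union bound over $\Lambda$ and over a $(1/m)$-net in $Y$ of size at most $(3m)^m$. The approximation error is at most $3\varepsilon\|A\|/m=o(1)$. So, with probability at least $1-Ce^{-m}$,
$$h_{S_x}(A^*y)\le w(S_x)+2\eta\sqrt m\qquad\text{for all }x\in\Lambda,\ y\in Y.\tag{4.6}$$

By (4.1), we may also assume that $\|A|_F\|\le C\sqrt m$. Given $x'\in T^x$, put $y=[Ax]_L/|[Ax]_L|$. By (4.5), $\pm y\in Y$. Moreover, $\langle y,Ax\rangle\ge|[Ax]_L|$. Now (4.4)–(4.6) give
$$\langle y,Ax'\rangle\ge\eta\sqrt m-C/\sqrt m>0.\qquad\square$$

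We finish with subspaces spanned by the columns of a random matrix. The splitting of the sphere used in the proof comes from [LPRT] and [RV1].

**Theorem 4.3** *Let $\delta>0$, $k+\delta N\le m<N$ and $K\in\mathcal K(k,a)$. If $\Gamma$ is a $b$-subgaussian $N\times(N-m)$ matrix, then*
$$\mathbb P\big\{\operatorname{diam}\big(K\cap\Gamma(\mathbb R^{N-m})\big)\ge Ca\big\}\le Ce^{-cN},$$
*where $c,C>0$ depend only on $\delta$ and $b$.*

**Proof:** We shall choose a small $\varepsilon=\varepsilon(\delta,b)$. The constants below do not depend on it, and we may assume that $N$ is large. Put $K_1=(\varepsilon/a)K\cap B_2^N$. By Corollary 1.6 of [LPT],
$$N(K_1,4\varepsilon B_2^N)\le(C/\varepsilon)^k.\tag{4.7}$$
We work on the event $\|\Gamma\|\le C_1\sqrt N$. If the section has diameter at least $2a/\varepsilon$, then
$$\Gamma u\in C_1\sqrt N\,K_1\qquad\text{for some unit vector }u.\tag{4.8}$$

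By Pisier's theorem ([P], Corollary 7.16), there is an ellipsoid $\mathcal E$ such that both $N(K_1,t\mathcal E)$ and $N(\mathcal E,tK_1)$ are at most $e^{CN/t}$ for all $t\ge1$. Let $j=k+\lceil\delta N/2\rceil$, and let $\rho$ be the $j$-th longest semi-axis of $\mathcal E$. Then
$$(\rho/4\varepsilon)^j\le N(\mathcal E,4\varepsilon B_2^N)\le e^{CN}(C/\varepsilon)^k,$$
so $\rho\le C\varepsilon^{\delta/2}$. Let $P$ be the orthogonal projection whose kernel is spanned by the $j-1$ longest axes. Then $P\mathcal E\subset\rho B_2^N$ and $\operatorname{rank}P\ge\delta N/2$.

By Corollary 2.4 of [RV2], there is $c_1>0$ such that, for every unit vector $u$ and every $y$,
$$\mathbb P\{|P\Gamma u-y|\le2c_1\sqrt N\}\le2e^{-3c_1N}.$$
Fix $t$ with $N(K_1,t\mathcal E)\le e^{c_1N}$, and require $\varepsilon$ to be so small that $C_1t\rho\le c_1$. Call a unit vector *compressible* if it is within distance $\theta$ of a vector with at most $\theta N$ non-zero coordinates. Fix $\theta>0$ so small that the compressible vectors have a $(c_1/C_1)$-net of unit vectors of size at most $e^{c_1N}$. A union bound over this net and the covering of $K_1$ shows that (4.8) holds with a compressible $u$ with probability at most $2e^{-c_1N}$.

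If $u$ is not compressible, then its coordinates with $|u_i|\le(\theta N)^{-1/2}$ form a vector of norm at least $\theta$. By the Berry–Esseen theorem, each coordinate of $\Gamma u$ falls in a given interval of length $2s$ with probability at most $Cs$, provided that $s\ge N^{-1/2}$. For such $s$ and every $y$,
$$\mathbb P\{|\Gamma u-y|\le s\sqrt N\}\le e^N\prod_{i=1}^N\mathbb Ee^{-((\Gamma u)_i-y_i)^2/s^2}\le(Cs)^N .$$
Apply this with $s=5C_1\varepsilon$, using (4.7) and an $\varepsilon$-net consisting of non-compressible vectors. It follows that (4.8) holds with a non-compressible $u$ with probability at most
$$(3/\varepsilon)^{N-m}(C/\varepsilon)^k(C\varepsilon)^N\le(C'\varepsilon^\delta)^N .$$
For small $\varepsilon$ this is at most $e^{-N}$. $\square$
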